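\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{a4wide}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage{cite}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{assum}{Assumption}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{coro}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\dt}{\mathrm{d}t}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\newcommand{\sA}{\mathsf{A}}
\newcommand{\sB}{\mathsf{B}}
\newcommand{\sC}{\mathsf{C}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cT}{\mathcal{T}}
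\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\col}{col}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Ree}{Re}
\renewcommand{\Re}{\Ree}

\title{Stabilization of Integral Difference Equations\\ by Memoryless Periodic Output Feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The known stabilizing laws for general integral difference equations store and integrate the past of the state and of the input. We show that this memory is unnecessary when there is no direct feedthrough and the input reaches the measured output through at least one pointwise delay. For such equations, a law $U(t)=K(t)y(t)$ with a smooth periodic gain can achieve exponential stability, robustly to small loop delays, if and only if the principal part is exponentially stable and the system is spectrally stabilizable and detectable. The gain can be taken block diagonal when the control stations are strongly connected through pointwise delays. For one station and finitely many pointwise delays, we give an explicit bound on the amplitude of the gain, which does not depend on the decay rate and cannot be improved in general. The sufficient conditions apply to one-dimensional linear hyperbolic systems. In particular, the system of Bastin and Coron, which no constant boundary gain stabilizes beyond a critical length, is stabilized by a periodic gain for every length and at every rate.
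\end{abstract}

\section{Introduction}
Integral Difference Equations (IDEs) describe the boundary values of one-dimensional linear hyperbolic systems~\cite{AD}. Transport and reflections give pointwise delays, and in-domain couplings give distributed delays, which may destabilize the system. Following~\cite{Auriol}, Braun, Auriol and Brivadis~\cite{BAB1} proved that a spectrally stabilizable IDE with scalar input and stable principal part is stabilized by an autoregressive law, whose kernels solve a Corona problem. They extended this design to several inputs and to hyperbolic networks in~\cite{BAB2}. These laws need the whole state and a record of the past.

The simplest boundary controller multiplies the present measurement by a gain. Bastin and Coron~\cite[p.~197]{BC} found an intrinsic limit to such controllers: there is a controllable and observable $2\times2$ system that no constant gain stabilizes on a long interval. The critical length was computed in~\cite{HWZ}, where longer intervals are handled by an observer and backstepping; see~\cite{GG} for networks. What a \emph{time-varying} memoryless gain can stabilize is Brockett's problem~\cite{Brockett}. It has been studied for finite-dimensional plants in discrete time~\cite{AW,ArW}, in continuous time~\cite{MA}, and with delayed feedback~\cite{IS,ZF}. We know of no earlier answer for IDEs with distributed delays or for hyperbolic balance laws.

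This paper answers the delay-robust form of that question for IDEs without feedthrough in which a pointwise delay links the input to the output. The conditions are those of~\cite{BAB1} together with detectability (see Table~\ref{tab:comparison}). The reason is that a rapidly oscillating signal is carried by the pointwise delays but is averaged out by the distributed ones. A modulated gain can therefore store measurements in the plant itself, or send them to another station, without exciting the unstable modes.

Several ingredients have antecedents: time multiplexing in a delay loop~\cite{SY}, signalling through the plant in decentralized control~\cite{AM}, and generalized holds and stable periodic compensators~\cite{Kabamba,KPT}. Two difficulties are specific to our setting. Incommensurate delays create cross-talk between the stored signals. Moreover, the infinitely many stable modes may decay more slowly than the unstable ones grow, so they cannot be removed by waiting as in~\cite{IS}.

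\begin{table}[h!]
\centering
\caption{Position of the result}
\label{tab:comparison}
\footnotesize
\setlength{\tabcolsep}{4pt}
\begin{tabular}{llll}
\toprule
Ref. & Information used & Controller & Scope\\
\midrule
\cite{BAB1} & State and input histories & Autoregressive & IDEs, one input\\
\cite{BAB2} & State and input histories & Autoregressive & Hyperbolic networks\\
\cite{BC,HWZ} & Present output & Constant gain & System~\eqref{eq:BC} for $L<\pi/a$ only\\
\textbf{This paper} & \textbf{Present (local) output} & \textbf{Periodic gain} & IDEs and hyperbolic systems under\\
 & & & Assumptions~\ref{as:pp}--\ref{as:graph}; \eqref{eq:BC} for all $L$\\
\bottomrule
\end{tabular}
\end{table}

\section{Mathematical setting and notation}
Throughout, $r\in[1,\infty)$, and $|\cdot|$ is the Euclidean norm or the induced matrix norm. We write $\C_\nu:=\{\Re s>-\nu\}$, $\widehat f$ for the Laplace transform of $f$, and $(S_\gamma f)(t):=f(t-\gamma)$. A function is identified with the operator of multiplication by it. The letter $C$ denotes constants that may change from line to line.

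Our measures are real, matrix-valued, locally finite and carried by $[0,\infty)$. Each is the sum of an atomic and an absolutely continuous part. The atomic part of $q$ is denoted by $q_{\rm a}$, and $(q*p)_{\rm a}=q_{\rm a}*p_{\rm a}$. The finite measures of this kind form the algebra $\cA$. We write $q\in\cA_-$ if $e^{\mu t}q\in\cA$ for some $\mu>0$.

All operators are linear and act on locally $L^r$ functions on $\R$ whose support is bounded on the left. We denote by $\cB$ the Banach algebra of causal operators such that
\[
\|X\|:=\sup_{1\le r<\infty}\|X\|_{L^r(\R)\to L^r(\R)}<\infty .
\]
The same letters are used for rectangular matrices over these algebras.

\section{Problem statement}
\subsection{Integral difference equation}
We consider, with $x(t)\in\R^n$, $U(t)\in\R^m$ and $y(t)\in\R^\ell$,
\begin{equation}\label{eq:IDE}
\begin{aligned}
x(t)&=\sum_k A_kx(t-\tau_k)+\sum_k B_kU(t-\theta_k)+\int_0^{\tau_*}\big(N(\eta)x(t-\eta)+M(\eta)U(t-\eta)\big)\,d\eta,\\
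y(t)&=\sum_k C_kx(t-\rho_k)+\int_0^{\tau_*}N_y(\eta)x(t-\eta)\,d\eta .
\end{aligned}
\end{equation}
The sums are at most countable and $\sum_k(|A_k|+|B_k|+|C_k|)<\infty$. The delays $\tau_k\in(0,\tau_*]$ and $\theta_k,\rho_k\in[0,\tau_*]$ are arbitrary, and the kernels are integrable. System~\eqref{eq:IDE} reads $q*x=p*U$, $y=c*x$, where
\[
q=I\delta_0-\sum_kA_k\delta_{\tau_k}-N\dt,\qquad
p=\sum_kB_k\delta_{\theta_k}+M\dt,\qquad
c=\sum_kC_k\delta_{\rho_k}+N_y\dt .
\]
We always assume that there is \emph{no direct feedthrough}: $c(\{0\})p(\{0\})=0$. The measure $q$ has a locally finite inverse, and the impulse response $g:=c*q^{-1}*p$ has no atom at $0$. Convolution by $g$ splits as
\begin{equation}\label{eq:split}
G=G_0+G_1,\qquad G_0=\sum_{\gamma>0}g_\gamma S_\gamma,\qquad g_\gamma:=g(\{\gamma\}),
\end{equation}
where $G_1$ has a locally integrable kernel. The operator $G_0$ is the input--output map of~\eqref{eq:IDE} with the three kernels removed.

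\subsection{Objective and candidate control law}
The input and the output are partitioned into the same number of blocks, called \emph{stations}. Let $\cK\subset\R^{m\times\ell}$ be the corresponding space of block diagonal matrices. With one station, $\cK=\R^{m\times\ell}$. We look for a bounded gain $K:\R\to\cK$ and apply
\begin{equation}\label{eq:law}
U(t)=K(t)\,y(t-\eps).
\end{equation}
The intended law has $\eps=0$; a parasitic delay $\eps\in[0,1]$ is included to express robustness.

Let $(x_t,U_t)$ be the history of $(x,U)$ on $[t-\tau_*-1,t]$. If a solution starting at $t_0$ is replaced by zero before $t_0$, it satisfies
\begin{equation}\label{eq:forced}
q*x=p*U+f_1,\qquad U=KS_\eps(c*x)+f_2,
\end{equation}
where $f_1,f_2$ are supported in $[t_0,t_0+\tau_*+1]$ and are bounded in $L^r$ by the initial history. The variation of $g$ on $[0,t]$ tends to $0$ with $t$. Hence~\eqref{eq:forced} is well posed, by contraction on successive intervals of a fixed small length.

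The closed loop has \emph{rate $\nu$ in $L^r$} if there is $C$ such that, for all $t\ge t_0$ and all initial histories,
\[
\|x_t\|_{L^r}+\|U_t\|_{L^r}\le Ce^{-\nu(t-t_0)}\big(\|x_{t_0}\|_{L^r}+\|U_{t_0}\|_{L^r}\big).
\]
The gain $K$ achieves this rate \emph{robustly} if there is $\eps_0>0$ such that this holds for each $\eps\in[0,\eps_0]$.

\section{Main result}
\subsection{Design assumptions}
Let $\bar\nu>0$ and $\Delta_0(s):=I-\sum_kA_ke^{-\tau_ks}$. The first two assumptions are those of~\cite{BAB1}, and the third is the dual of the second.

\begin{assum}[Stable principal part]\label{as:pp}
$\inf_{s\in\C_{\bar\nu}}|\det\Delta_0(s)|>0$.
\end{assum}
\begin{assum}[Stabilizability]\label{as:stab}
$\rank[\widehat q(s),-\widehat p(s)]=n$ on $\C_{\bar\nu}$.
\end{assum}
\begin{assum}[Detectability]\label{as:det}
$\ker\widehat q(s)\cap\ker\widehat c(s)=\{0\}$ on $\C_{\bar\nu}$.
\end{assum}

Draw an arc with delay $\gamma$ from station $i$ to station $j$ when the block of $g_\gamma$ that maps the input of $i$ to the output of $j$ is nonzero.

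\begin{assum}[Pointwise paths]\label{as:graph}
For any two stations $i$ and $j$, possibly equal, there is a walk with at least one arc from $i$ to $j$.
\end{assum}

With one station, Assumption~\ref{as:graph} just says that $G_0\ne0$.

\subsection{Result statement and discussion}
\begin{theorem}\label{thm:main}
\begin{enumerate}
\item[(a)] Under Assumptions~\ref{as:pp}--\ref{as:graph}, for every $\nu\in(0,\bar\nu)$ there is a $C^\infty$ periodic gain $K:\R\to\cK$ that robustly achieves the rate $\nu$ in every $L^r$.
\item[(b)] Conversely, suppose that a bounded measurable gain robustly achieves a rate $\nu>0$ in some $L^r$. Then Assumptions~\ref{as:pp}--\ref{as:det} hold for every $\bar\nu\in(0,\nu)$.
\end{enumerate}
\end{theorem}

Thus, under Assumption~\ref{as:graph}, the supremum of the robust rates of memoryless laws is exactly the supremum of the $\bar\nu$ allowed by Assumptions~\ref{as:pp}--\ref{as:det}. Forbidding communication between the stations does not lower it. For time-invariant controllers, the obstruction to robustness behind Assumption~\ref{as:pp} is classical~\cite{LRW}.

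In the setting of~\cite{BAB1}, take $y(t)=x(t-\rho)$, with $\rho=0$ if $p(\{0\})=0$ and any $\rho>0$ otherwise. Assumption~\ref{as:det} is then automatic, and Assumption~\ref{as:graph} means that $p_{\rm a}\neq0$. So, as soon as the input has a pointwise term, the autoregressive law can be replaced by $U(t)=K(t)x(t-\rho)$.

Fast decay does not require a large gain. Let $\alpha:=\sup\{\Re s:\det\widehat q(s)=0\}$ be the open-loop spectral abscissa.

\begin{theorem}\label{thm:gain}
\begin{enumerate}
\item[(a)] Suppose that there is one station, that~\eqref{eq:IDE} has finitely many pointwise delays, and that Assumptions~\ref{as:pp}--\ref{as:det} hold. Let $\lambda>0$ satisfy $g_\lambda\ne0$, and let
\begin{equation}\label{eq:threshold}
\kappa>e^{\alpha\lambda}/|g_\lambda| .
\end{equation}
Then, for every $\nu\in(0,\bar\nu)$, the gain of Theorem~\ref{thm:main}(a) can be chosen with $\sup_t|K(t)|\le\kappa$.
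\item[(b)] For all $\alpha,\lambda,b>0$ and $0<\kappa<e^{\alpha\lambda}/b$, there is a scalar IDE with one pointwise delay, abscissa $\alpha$ and $G_0=bS_\lambda$ with the following properties. It satisfies Assumptions~\ref{as:pp}--\ref{as:graph} for every $\bar\nu$, and for $\eps=0$ no measurable gain bounded by $\kappa$ gives a positive rate in any $L^r$.
\end{enumerate}
\end{theorem}

Condition~\eqref{eq:threshold} says that a signal circulating in the loop can be amplified faster than the instability grows. Both theorems are existence results: the gain depends on the model and oscillates rapidly, and we estimate neither the overshoot $C$ nor the margin $\eps_0$.

\begin{remark}
Assumption~\ref{as:graph} cannot be omitted. Let $u(s)=(1-e^{-1-s})/(s+1)$, and take $y=x$, $\widehat p=u^2$ and $\widehat q=(s-1)^2u^2=(1-e^{-1-s}-2u)^2$. Assumptions~\ref{as:pp}--\ref{as:det} hold with $\bar\nu=1/2$, but $G_0=0$. Every solution on $\R$ of $\ddot x-2\dot x+x=K(t)x$ solves the closed loop with $\eps=0$. Since the Wronskian grows like $e^{2t}$, no bounded gain is stabilizing.
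\end{remark}

\section{Proof of the main result}
The loop formed by $K$ and $G_0$ acts on $G_1$ as the controller $(I-KG_0)^{-1}K$, which has memory. We first stabilize $G_1$ by a controller $F$ made of finitely many delays. We then choose $K$ so that $(I-KG_0)^{-1}K$ is close to $F$ on average.

\subsection{Reduction to an input--output problem}\label{sec:red}
Fix $\nu\in(0,\bar\nu)$ and multiply all signals by $e^{\nu(t-t_0)}$. This multiplies $q,p,c,g$ by $e^{\nu t}$ and replaces $KS_\eps$ by
\[
K_\eps:=e^{\nu\eps}KS_\eps .
\]
Until the end of Section~\ref{sec:find}, the letters $q,p,c,g,G,\Delta_0$ refer to the weighted system. Then $q,p,c\in\cA_-$, and Assumptions~\ref{as:pp}--\ref{as:det} hold on $\{\Re s\ge0\}$. Compactness of the supports is not used in Sections~\ref{sec:red}--\ref{sec:find}.

A \emph{plant} is a convolution operator with kernel
\begin{equation}\label{eq:plant}
\sC e^{t\sA}\sB\,\dt+g_{\rm s},
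\end{equation}
where $g_{\rm s}\in\cA_-$ has no atom at $0$, the triple $(\sA,\sB,\sC)$ is minimal of order $d\ge0$, and the eigenvalues of $\sA$ have nonnegative real parts. We call these eigenvalues the \emph{poles}. Every plant splits as in~\eqref{eq:split}, and it is \emph{atom-free} if $G_0=0$. The function $\det\widehat q-\det\Delta_0$ is the transform of an integrable function, so $|\det\widehat q(s)|$ is bounded below for $\Re s\ge0$ and $|s|$ large. By Proposition~\ref{prop:CD}, the operator $G$ is a plant.

For a plant $G$ and $F\in\cB$, the operator $I-FG$ has a causal inverse, by the argument given after~\eqref{eq:forced}. We say that $F$ \emph{stabilizes} $G$ if
\[
H(G,F):=G(I-FG)^{-1}\in\cB .
\]
In that case $(I-FG)^{-1}=I+FH(G,F)\in\cB$. For all $F,D\in\cB$,
\begin{equation}\label{eq:pert}
H(G,F+D)=H(I-DH)^{-1},\qquad\text{where } H=H(G,F).
\end{equation}

\begin{lemma}\label{lem:internal}
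If $F\in\cB$ stabilizes $G$, then the solutions of $q*x=p*U+f_1$, $U=F(c*x)+f_2$ satisfy $\|x\|_{L^r}+\|U\|_{L^r}\le C(\|f_1\|_{L^r}+\|f_2\|_{L^r})$.
\end{lemma}
\begin{proof}
By Assumption~\ref{as:stab}, some real linear combination of the maximal minors of $[\widehat q,-\widehat p]$ is nonzero at each of the finitely many zeros of $\det\widehat q$ in $\{\Re s\ge0\}$. By Proposition~\ref{prop:CD}, the minors generate the unit ideal of $\cA$. Cramer's rule then gives matrices $a,b$ over $\cA$ with $q*a-p*b=I\delta_0$. In the same way, Assumption~\ref{as:det} gives $a'*q+b'*c=I\delta_0$.

Set $x'=x-a*f_1$ and $U'=U-b*f_1$. Then $q*x'=p*U'$ and $U'=FGU'+f_3$, where $f_3=F(c*a*f_1)+f_2-b*f_1$. Hence $U'=(I-FG)^{-1}f_3$ and $c*x'=H(G,F)f_3$ obey the stated bound. So does $x'=a'*p*U'+b'*c*x'$.
\end{proof}

It remains to find $K$ such that $K_\eps$ stabilizes $G$ for all small $\eps\ge0$.

\begin{lemma}\label{lem:robust}
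Let $G$ be a plant and let $K$ be smooth and periodic, with $\sum_k\|(KG_0)^k\|<\infty$. Then $K$ stabilizes $G$ if and only if $R:=(I-KG_0)^{-1}K$ stabilizes $G_1$. In that case $K_\eps$ stabilizes $G$ for all small $\eps\ge0$.
\end{lemma}
\begin{proof}
The equivalence follows from $G_0\in\cB$ and $I-KG=(I-KG_0)(I-RG_1)$. It holds with any $F\in\cB$ in place of $K$, provided that $I-FG_0$ is invertible in $\cB$.

Moving the shifts to the right gives $(K_\eps G_0)^kK_\eps=R_{k,\eps}S_{(k+1)\eps}$, where
\[
R_{k,\eps}=e^{(k+1)\nu\eps}\,K\,G_0\,K(\cdot-\eps)\,G_0\cdots G_0\,K(\cdot-k\eps).
\]
For each $k$, $R_{k,\eps}\to(KG_0)^kK$ in $\cB$ as $\eps\to0$. Likewise $\|(K_\eps G_0)^k\|\to\|(KG_0)^k\|$, and this limit is less than $1$ for some $k$. So the series $R_\eps:=\sum_kR_{k,\eps}S_{(k+1)\eps}$ converges geometrically, uniformly for small $\eps$. Let $H=H(G_1,R)$. Lemma~\ref{lem:smooth}(a) and dominated convergence give $\|(R_\eps-R)H\|\to0$. By~\eqref{eq:pert}, $R_\eps$ stabilizes $G_1$ for small $\eps$, and therefore $K_\eps$ stabilizes $G$.
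\end{proof}

\subsection{A stabilizer with commensurate delays}
A plant is \emph{$\lambda$-nonresonant} if no two of its poles differ by a nonzero multiple of $2\pi i/\lambda$. This is the usual condition for sampling~\cite{KHN}. By Lemma~\ref{lem:nonres}, it can always be obtained by a small constant feedback.

\begin{prop}\label{prop:FIR}
Let $G$ be an atom-free, $\lambda$-nonresonant plant with $d\ge1$, whose poles have real parts less than $\beta$. There is an integer $L_1$ such that, for every large integer $h$, the plant is stabilized by an operator
\[
F=\sum_{j=h-d}^{L_1h}F_j(t)S_{j\lambda}
\qquad\text{with}\qquad
\sup_t|F_j(t)|\le L_1e^{\beta\lambda h},\quad \|H(G,F)\|\le e^{L_1h}.
\]
The $F_j$ are smooth and have a common period.
\end{prop}
\begin{proof}
Rescale time so that $\lambda=1$, and let $\mu>0$ satisfy $e^{\mu t}g_{\rm s}\in L^1$. All constants below are independent of $h$ and $r$, and operator norms are suprema over $r$. Fix integers $L_0>2(\beta+\mu)/\mu$ and $J>2\beta/\mu$, and set $T=L_0h$.

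\emph{Step 1: form of the controller.} By nonresonance, $\sA$ is a polynomial in $e^{\sA}$, and also in $e^{-\sA}$. By minimality, $\mathsf O=\col(\sC e^{j\sA})_{0\le j<d}$ has a left inverse $\mathsf O^+$, and $\mathsf Q=[\sB,e^{-\sA}\sB,\dots,e^{-(d-1)\sA}\sB]$ has a right inverse $\mathsf Q^+$. Let $\psi\in C_c^\infty(0,1)$ have integral $1$. Given real $d\times d$ matrices $X_0,\dots,X_J$, define $u=Fw$ as follows, for $k\in\Z$ and $\theta\in(0,1)$:
\begin{gather*}
z_k(\theta)=e^{-\theta\sA}\mathsf O^+\col\big(w(kT+\theta+j)\big)_{0\le j<d},\qquad
v_k=-\sum_{j=0}^JX_jz_{k-j},\\
\col\big(u(kT+h+\theta+j)\big)_{0\le j<d}=\psi(\theta)\,\mathsf Q^+e^{(h+\theta)\sA}v_k(\theta),
\end{gather*}
and $u=0$ at all other times. The delays of $F$ are integers between $h-d$ and $JT+h+d$. Its coefficients are smooth and $T$-periodic, and they are $O(e^{\beta h})$ if $\sum_j|X_j|\le2$.

\emph{Step 2: the sampled loop.} The signal $w=H(G,F)f$ is determined by $u=Fw$ and
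\[
\dot\xi=\sA\xi+\sB(u+f),\qquad w=\sC\xi+g_{\rm s}*(u+f).
\]
Let $\mathcal Z=L^r((0,1),\R^d)$. Let $\iota:\R^d\to\mathcal Z$ be the embedding as constants, and put $\pi v=\int_0^1\psi v$. For $h\ge d$, the vectors $\xi_k=\xi(kT)$ satisfy
\begin{equation}\label{eq:sampled}
\xi_{k+1}=e^{T\sA}(\xi_k+\pi v_k)+a_k,\qquad
z_k=\iota\xi_k+\sum_{j\ge1}\cE_jv_{k-j}+b_k .
\end{equation}
Here $a$ and $b$ depend only on $f$, and $\|a\|_{\ell^r}+\|b\|_{\ell^r(\mathcal Z)}\le e^{Ch}\|f\|_{L^r}$. The operator $\cE_j$ on $\mathcal Z$ represents the action of $g_{\rm s}$ between two windows at distance at least $jT-h-d$. Therefore
\[
\|\cE_j\|\le Ce^{\beta h}e^{-\mu(jT-h)} .
\]

\emph{Step 3: cancellation of the stable part.} View $X$ and $\cE$ as power series in the unit delay, with the algebra norms $\|Y\|_\varrho=\sum_j\varrho^j\|Y_j\|$. For $\varrho=e^{\mu T/2}$, the choice of $L_0$ gives $\|\cE\|_\varrho\to0$ as $h\to\infty$. Since $\pi X\iota=X$, we have
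\[
\Theta(X):=I-\pi(I+X\cE)^{-1}X\iota=I-X+\pi X\cE(I+X\cE)^{-1}X\iota .
\]
For large $h$, the map $X\mapsto X+\Theta(X)$ is a contraction of the ball $\|X-I\|_\varrho\le1$ of real matrix series. Its fixed point $X^\infty$ satisfies $\Theta(X^\infty)=0$. Take for $X$ the truncation of $X^\infty$ at degree $J$, so that $\|X\|_1\le2$ and $\|X-X^\infty\|_1\le\varrho^{-J}$. For large $h$, the map $\Theta$ is $2$-Lipschitz on the ball $\|X-I\|_1\le1$. By the choice of $J$,
\begin{equation}\label{eq:half}
\|e^{T\sA}\Theta(X)\|_1\le Ce^{\beta T}\varrho^{-J}\le\tfrac12 .
\end{equation}
Equations~\eqref{eq:sampled} now give $v=-(I+X\cE)^{-1}X(\iota\xi+b)$ and
\[
\xi_{k+1}=\big(e^{T\sA}\Theta(X)\xi\big)_k+a_k-e^{T\sA}\pi\big((I+X\cE)^{-1}Xb\big)_k .
\]
All sequences vanish for $k$ near $-\infty$, so~\eqref{eq:half} yields $\|(\xi_k)\|_{\ell^r}\le e^{Ch}\|f\|_{L^r}$. Bounds of the same form follow for $v$, $u$ and $w$.
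\end{proof}

\subsection{Storing the controller in the plant}
Let $G=G_0+G_1$ be a plant and let $T>0$. A \emph{word} of length $h\ge1$ is an operator
\[
W=K_h(t)\,g_{\gamma_h}K_{h-1}\,g_{\gamma_{h-1}}\cdots g_{\gamma_1}K_0\;S_{\gamma_1+\dots+\gamma_h},\qquad\gamma_i>0,
\]
where $K_0,\dots,K_{h-1}\in\cK$ are constant and $K_h:\R\to\cK$ is smooth and $T$-periodic. We now show that a stabilizing sum of words can be replaced by a memoryless gain. The explicit constants are needed only for Theorem~\ref{thm:gain}.

Let $(\bar g_\gamma)_{\gamma>0}$ satisfy $\bar g_\gamma\ge|g_\gamma|$ and $\|\bar g\|:=\sum_\gamma\bar g_\gamma<\infty$. For a gain $K$, set
\[
\Pi(K,\bar g):=\sum_{k\ge0}\ \sum_{\gamma_1,\dots,\gamma_k}\bar g_{\gamma_1}\cdots\bar g_{\gamma_k}\ \sup_t\prod_{i=0}^k|K(t-\gamma_1-\dots-\gamma_i)| .
\]
If $\Pi(K,\bar g)<\infty$, then $\sum_k\|(KG_0)^k\|<\infty$.

\begin{prop}\label{prop:emul}
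Let $F=\sum_aW_a$ be a finite sum of words, with lengths $h_a$, factors $K_{a,i}$ and delays $\gamma_{a,i}$. Suppose that $F$ stabilizes $G_1$, and let $H=H(G_1,F)$. Set
\[
P=\sum_a(h_a+1),\quad
Z=2\sum_a(1+\|\bar g\|)^{h_a}\prod_i(1+\|K_{a,i}\|_\infty),\quad
\eta=\frac1{32P^3Z^2(1+\|H\|)} .
\]
Choose a finite set $\Gamma'$ with $\sum_{\gamma\notin\Gamma'}\bar g_\gamma\le\eta$, and put $\delta=1/\big(8P^2(\#\Gamma'+1)\big)$. Then $G$ is stabilized by a smooth periodic gain $K:\R\to\cK$ such that $\Pi(K,\bar g)<\infty$ and
\begin{equation}\label{eq:amplitude}
\sup_t|K(t)|\le\max_{a,i}\,(2/\delta)^{1/(h_a+1)}\|K_{a,i}\|_\infty .
\end{equation}
\end{prop}
\begin{proof}
\emph{Step 1: the gain.} For each $a$, there are smooth $1$-periodic functions $\varphi_{a,0},\dots,\varphi_{a,h_a}$, bounded by $1$ and supported in $[0,\delta]+\Z$, such that for every nonempty $\mathcal I\subset\{0,\dots,h_a\}$,
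\begin{equation}\label{eq:means}
\int_0^1\prod_{i\in\mathcal I}\varphi_{a,i}=
\begin{cases}\delta/2&\text{if }\mathcal I=\{0,\dots,h_a\},\\ 0&\text{otherwise.}\end{cases}
\end{equation}
To construct them, cut $[0,\delta]$ into $2^{h_a}$ equal intervals, indexed by the vectors in $\{\pm1\}^{h_a+1}$ whose entries have product $1$. On each interval, let $\varphi_{a,i}$ be the $i$-th sign times a translate of one fixed bump function. The bump takes values in $[0,1]$, and its $(h_a+1)$-th power has mean $1/2$ on the interval.

Let $\Gamma$ be the countable group generated by the $\gamma_{a,i}$ and by the $\gamma$ with $\bar g_\gamma\ne0$. Choose reals $\sigma_{a,0}$ that are pairwise incongruent modulo $\Gamma$, and let $\sigma_{a,i}=\sigma_{a,i-1}+\gamma_{a,i}$. These $P$ distinct numbers form a set $\cT$. For $\omega>0$, define
\begin{equation}\label{eq:gain}
K=\sum_{\sigma\in\cT}k_\sigma,\qquad
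k_{\sigma_{a,i}}(t)=(2/\delta)^{1/(h_a+1)}\,K_{a,i}(t)\,\varphi_{a,i}\big(\omega(t-\sigma_{a,i})\big).
\end{equation}
This gain vanishes outside $E_\omega:=\bigcup_{\sigma\in\cT}\{t:\omega(t-\sigma)\in[0,\delta]+\Z\}$.

\emph{Step 2: the frequency.} A \emph{step} is a triple $(\sigma',\gamma,\sigma)$ with $\sigma',\sigma\in\cT$ and with $\bar g_\gamma\ne0$ or $\gamma=0$. The product $|k_\sigma(t)|\,|k_{\sigma'}(t-\gamma)|$ vanishes for all $t$ unless
\begin{equation}\label{eq:collision}
\dist\big(\omega(\sigma'+\gamma-\sigma),\Z\big)\le\delta .
\end{equation}
The step is \emph{exact} if $\sigma=\sigma'+\gamma$. It is a \emph{collision} if it is not exact and~\eqref{eq:collision} holds. A given inexact step is a collision for a closed periodic set of frequencies of density $2\delta$.

It follows that the frequencies having a collision with $\gamma\in\Gamma'\cup\{0\}$ form a closed set of upper density at most $2\delta P^2(\#\Gamma'+1)=1/4$. Let $\chi(\omega)$ be the sum of $\bar g_\gamma$ over all the other collisions. It is a uniformly convergent sum of upper semicontinuous periodic functions, and its mean value is at most $2\delta P^2\eta$. By Markov's inequality, the closed set $\{\chi\ge8\delta P^2\eta\}$ has upper density at most $1/4$.

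The complement in $(0,\infty)$ of these two sets is open and unbounded. It therefore contains a sequence $\omega\to\infty$ with $\omega T\in\Q$, to which we restrict from now on. For these frequencies $K$ is periodic and $\chi\le8\delta P^2\eta$. As there is no collision with $\gamma=0$, at most one $k_\sigma$ is nonzero at each time. This gives~\eqref{eq:amplitude}.

\emph{Step 3: the cross-talk.} Expand $R=\sum_kK(G_0K)^k$ as a sum over paths $(\sigma_0,\gamma_1,\sigma_1,\dots,\gamma_k,\sigma_k)$, with all $\gamma_i>0$, of the operators
\[
k_{\sigma_k}\,g_{\gamma_k}S_{\gamma_k}\,k_{\sigma_{k-1}}\cdots g_{\gamma_1}S_{\gamma_1}\,k_{\sigma_0}.
\]
Give such a path the weight $\prod_i\|k_{\sigma_i}\|_\infty\prod_i\bar g_{\gamma_i}$. It contributes to $R$ or to $\Pi(K,\bar g)$ only if each of its steps is exact or is a collision.

An exact step with $\gamma>0$ keeps the word index $a$ and increases the index $i$. A path with only exact steps is thus determined by $a$ and by a nonempty set $\mathcal I\subset\{0,\dots,h_a\}$. The total weight of these paths is at most $Z/\delta$. Cutting a path at its collisions, we see that the contributing paths with $j$ collisions have total weight at most $(Z/\delta)^{j+1}\chi^j$. Since $Z\chi/\delta\le8P^2Z\eta\le1/2$, we obtain $\Pi(K,\bar g)<\infty$. Moreover $R=R^0+R^1$, where $R^0$ collects the paths with only exact steps and
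\begin{equation}\label{eq:R1}
R^1=\one_{E_\omega}R^1\one_{E_\omega},\qquad
\|R^1\|\le\frac{2Z^2\chi}{\delta^2}\le\frac1{2P\delta(1+\|H\|)} .
\end{equation}

\emph{Step 4: averaging.} Along an exact path ending at $\sigma$, all the oscillating factors are evaluated at the same point $\omega(t-\sigma)$. The contribution of the path $(a,\mathcal I)$ therefore has the form
\[
b(t)\Big(\prod_{i\in\mathcal I}\varphi_{a,i}\Big)\big(\omega(t-\sigma)\big)\,S_\gamma,
\]
with $b$ smooth, periodic and independent of $\omega$. When $\mathcal I$ is the full set, $bS_\gamma=(2/\delta)W_a$. By~\eqref{eq:means}, $D:=R^0-F$ is a finite sum of terms $b\,\Phi(\omega(\cdot-\sigma))S_\gamma$ in which $\Phi$ has mean zero.

Hence $D$ stays bounded and, by Lemma~\ref{lem:smooth}(b), $\|HDH\|\to0$. For large $\omega$, the inverse $(I-DH)^{-1}=(I+DH)(I-(DH)^2)^{-1}$ exists and stays bounded in $\cB$. By~\eqref{eq:pert}, $R^0$ stabilizes $G_1$, and $H^0:=H(G_1,R^0)$ satisfies
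\[
H^0-H=HDH(I-DH)^{-1}\to0 .
\]

The operator $R^1$ need not be small, but it acts on a thin set. By Lemma~\ref{lem:smooth}(c), $\|\one_{E_\omega}H^0\one_{E_\omega}\|\le P\delta\|H\|+o(1)$. With~\eqref{eq:R1}, this gives $\|R^1H^0\one_{E_\omega}\|\le1/2$ for large $\omega$. Since $(R^1H^0)^{k+1}=(R^1H^0\one_{E_\omega})^kR^1H^0$, the operator $I-R^1H^0$ is invertible in $\cB$. By~\eqref{eq:pert}, $R$ stabilizes $G_1$. By Lemma~\ref{lem:robust}, $K$ stabilizes $G$.
\end{proof}

\subsection{Finding the gain}\label{sec:find}
\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
Consider a walk from station $i$ to station $j$ with delays $\gamma_1,\dots,\gamma_h$. For its $k$-th arc, choose a unit input vector $v_k$ of the starting station and a unit output vector $w_k$ of the end station, with $w_k^\top g_{\gamma_k}v_k\ne0$. Let $e'$ be a coordinate vector of the output of $i$, and $e$ one of the input of $j$. The matrices
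\begin{equation}\label{eq:factors}
K_0=v_1e'^\top,\qquad K_k=v_{k+1}w_k^\top\quad(0<k<h),\qquad K_h=e\,w_h^\top
\end{equation}
belong to $\cK$. After multiplying $K_h$ by a scalar function, they show that $b(t)\,e\,e'^\top S_{\gamma_1+\dots+\gamma_h}$ is a word for every smooth $T$-periodic scalar function $b$.

By Assumption~\ref{as:graph}, we can fix a closed walk at station $1$, of total delay $\lambda>0$. For each station $i$, fix also a walk from $i$ to $1$ and a walk from $1$ to $i$, of total delays $\lambda'_i$ and $\lambda''_i$. Let $D_y=\diag(S_{\lambda'_i})$ act on the outputs and $D_U=\diag(S_{\lambda''_i})$ on the inputs.

The operator $G'=D_yG_1D_U$ is an atom-free plant. Apply Lemma~\ref{lem:nonres} to it, and then Proposition~\ref{prop:FIR} if any pole remains. By~\eqref{eq:pert}, $G'$ is stabilized by a finite sum $F'=\sum_{j\ge0}F_j(t)S_{j\lambda}$ whose coefficients are smooth and have a common period $T$. Set $F=D_UF'D_y$. Then
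\[
D_y\,H(G_1,F)\,D_U=H(G',F').
\]
The shifts $D_y$ and $D_U$ are invertible on $L^r(\R)$, so the causal operator $H(G_1,F)$ belongs to $\cB$. Concatenating the chosen walks shows, entry by entry, that $F$ is a finite sum of words. Proposition~\ref{prop:emul} with $\bar g_\gamma=|g_\gamma|$ provides $K$, and Lemmas~\ref{lem:robust} and~\ref{lem:internal} conclude the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gain}(a)]
If $G$ has no pole, take $K=0$. Otherwise, note that weighting replaces $\alpha$ by $\alpha+\nu$ and $g_\lambda$ by $e^{\nu\lambda}g_\lambda$, so it preserves~\eqref{eq:threshold}. Choose $\beta$ larger than the real parts of the poles, with $e^{\beta\lambda}<\kappa|g_\lambda|$.

Write $|g|$ for the family $(|g_\gamma|)$. By Lemma~\ref{lem:nonres}, there is a small constant matrix $K_*$ such that $G^*=H(G,K_*)$ is a $\lambda$-nonresonant plant, its poles have real parts less than $\beta$, and its atoms $g^*_\gamma$ satisfy
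\begin{equation}\label{eq:room}
|K_*|+e^{\beta\lambda}/|g^*_\lambda|<\kappa .
\end{equation}
These atoms are dominated by $\bar g:=\sum_{j\ge0}|K_*|^j|g|^{*(j+1)}$. For small $K_*$, we have $|K_*|\sum_\gamma|g_\gamma|\le1/2$ and $\sum_\gamma e^{\mu\gamma}\bar g_\gamma<\infty$ for some $\mu>0$. If $G^*$ has no pole, the constant gain $K_*$ suffices.

Otherwise, apply Proposition~\ref{prop:FIR} to $G_1^*$, with $h\to\infty$. Each entry of each term $F_jS_{j\lambda}$ gives a word of length $j$ for $G^*$. To see this, use~\eqref{eq:factors} with all delays equal to $\lambda$ and with $w_k^\top g^*_\lambda v_k=|g^*_\lambda|$. Distribute the scalar factor evenly among the $j+1$ matrices. Since $j\ge h-d$ and $\beta>0$, each of them has norm at most
\[
\big(L_1e^{\beta\lambda h}|g^*_\lambda|^{-j}\big)^{1/(j+1)}\le(1+o(1))\,e^{\beta\lambda}/|g^*_\lambda|,
\]
uniformly in $j$. In Proposition~\ref{prop:emul} we thus have $P=O(h^2)$, $Z\le e^{Ch}$ and $\eta\ge e^{-Ch}$. We may take $\Gamma'=\{\gamma\le C'h:\bar g_\gamma\ne0\}$ for a suitable constant $C'$. Its elements are sums of finitely many fixed delays, so $\#\Gamma'$ and $1/\delta$ grow at most polynomially in $h$. Therefore $(2/\delta)^{1/(j+1)}\to1$ uniformly in $j$.

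For large $h$, by~\eqref{eq:amplitude} and~\eqref{eq:room}, we obtain a gain $K'$ that stabilizes $G^*$ and such that $K:=K_*+K'$ is bounded by $\kappa$. By~\eqref{eq:pert}, $K$ stabilizes $G$. Using $|K|\le|K_*|+|K'|$ and grouping consecutive factors $|K_*|$ gives
\[
\Pi(K,|g|)\le2|K_*|+4\,\Pi(K',\bar g)<\infty .
\]
Lemmas~\ref{lem:robust} and~\ref{lem:internal} apply again.
\end{proof}

\subsection{The converse statements}
We return to the unweighted system.

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
Let $\Gamma$ be the countable group generated by the pointwise delays. Fix $\eps\in(0,\eps_0]$ outside the rational span of $\Gamma$, and fix $\nu'\in(\bar\nu,\nu)$. Let $f$ be compactly supported in $[0,\infty)$, possibly complex, and solve~\eqref{eq:forced} with $f_1=f$ and $f_2=0$. Cut $f$ into pieces of unit length and apply well-posedness and the decay estimate to each piece. Young's inequality for sequences gives
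\begin{equation}\label{eq:io}
\|e^{\nu't}(x,U)\|_{L^r}\le C\|e^{\nu't}f\|_{L^r}.
\end{equation}
So $\widehat q\,\widehat x-\widehat p\,\widehat U=\widehat f$ on $\C_{\bar\nu}$. As $\widehat f(s)$ is arbitrary, Assumption~\ref{as:stab} holds. If $\widehat q(s)v=0$ and $\widehat c(s)v=0$, then $(e^{st}v,0)$ solves the closed loop. This proves Assumption~\ref{as:det}.

Let $|\zeta|=1$. By Kronecker's theorem and a diagonal argument, there are $\omega_k\to\infty$ such that $e^{-i\omega_k\gamma}\to1$ for all $\gamma\in\Gamma$ and $e^{-i\omega_k\eps}\to\zeta$. Apply~\eqref{eq:io} to $e^{i\omega_kt}f$ and multiply the solution by $e^{-i\omega_kt}$. Modulation commutes with $K$. The result therefore solves~\eqref{eq:forced} with forcing $f$ and with $q$, $p$, $\delta_\eps*c$ multiplied by $e^{-i\omega_kt}$.

By the Riemann--Lebesgue lemma, these three convolution operators converge strongly on $L^r$ to those given by $q_{\rm a}$, $p_{\rm a}$ and $\zeta\delta_\eps*c_{\rm a}$. The solution operators are uniformly bounded. Hence the solutions converge in $L^r_{\rm loc}$ to the solution of
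\[
q_{\rm a}*x^\zeta=p_{\rm a}*U^\zeta+f,\qquad U^\zeta=\zeta KS_\eps(c_{\rm a}*x^\zeta),
\]
which thus satisfies~\eqref{eq:io}. Since $\eps>0$, the function $x^\zeta$ is a polynomial in $\zeta$ on each bounded time interval. Its mean over $|\zeta|=1$ is $x^0=q_{\rm a}^{-1}*f$. Consequently $\|e^{\nu't}x^0\|_{L^r}\le C\|e^{\nu't}f\|_{L^r}$.

For $s=\sigma+i\omega$ with $\sigma\ge-\bar\nu$, take $f=e^{i\omega t}\one_{[0,1]}v$. Then $|\widehat{x^0}(s)|\le C|v|$ and
\[
\Delta_0(s)\,\widehat{x^0}(s)=v\int_0^1e^{-\sigma t}\dt .
\]
So $\Delta_0^{-1}$ exists and is bounded on every strip $-\bar\nu\le\sigma\le\sigma_1$. Since $\Delta_0\to I$ uniformly as $\sigma\to+\infty$, Assumption~\ref{as:pp} follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gain}(b)]
Let $N=a\one_{[0,1]}$, with $a>0$ chosen so that $\widehat N(\alpha)=1$. For $\eta>0$, set
\[
q=\delta_0-N\dt,\qquad p=b\,\delta_\lambda*(q+\eta N\dt),\qquad c=\delta_0 .
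\]
The abscissa is $\alpha$, and $G_0=bS_\lambda$. At each zero of $\widehat q$, we have $\widehat p(s)=b\eta e^{-\lambda s}\ne0$. So the four assumptions hold.

Choose $\beta\in(0,\alpha)$ such that $\kappa be^{-\beta\lambda}<1$ and $\widehat q\ne0$ on the line $\Re s=\beta$. Write $\|u\|_*=\|e^{-\beta t}u\|_{L^r(\R)}$. By Wiener's lemma, $\|u\|_*\le C\|q*u\|_*$ whenever $\|u\|_*<\infty$. Here and below, $C$ is independent of $\eta$, $r$ and $K$.

Suppose that a gain bounded by $\kappa$ gives a positive rate. The solution with history $(1,0)$ at $t_0=0$ has finite norm $\|\cdot\|_*$. With $f(t)=a(1-t)\one_{[0,1]}(t)$, it satisfies
\[
q*(x-bS_\lambda U)=\eta\,b\,S_\lambda(N*U)+f .
\]
Hence $\|x\|_*\le(\kappa be^{-\beta\lambda}+C\eta)\|x\|_*+C$. For small $\eta$ we get $\|U\|_*\le C$, and so $|\widehat U(\alpha)|\le C$. The Laplace transform at $\alpha$ then gives $0<\widehat f(\alpha)=-\eta be^{-\alpha\lambda}\widehat U(\alpha)\le C\eta$. This is false for small $\eta$.
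\end{proof}

\section{Application to hyperbolic systems}
Consider, for $z\in(0,1)$,
\begin{equation}\label{eq:PDE}
\partial_tw+\Lambda(z)\partial_zw=\Sigma(z)w,\qquad
w_{\rm in}=Qw_{\rm out}+B_{\rm b}U,\qquad y=C_{\rm b}w_{\rm out}.
\end{equation}
The matrix $\Lambda=\diag(\Lambda_i)$ is $C^1$ and invertible on $[0,1]$. The matrix $\Sigma$ is continuous, and $\Sigma_{ij}(z)=0$ whenever $\Lambda_i(z)=\Lambda_j(z)$. The vectors $w_{\rm in}$ and $w_{\rm out}$ list the values of each component at the end where it enters and at the end where it leaves. As $Q$ is arbitrary, this covers finite networks with strictly hyperbolic edges, cycles included, once the diagonal of $\Sigma$ is removed by the usual exponential change of variables.

Let $D(s)=\diag\big(\exp(-s\int_0^1|\Lambda_i|^{-1})\big)$. Let $\mathcal V_s$ be the complex space of pairs $(w,U)$ such that $sw+\Lambda w'=\Sigma w$ and $w_{\rm in}=Qw_{\rm out}+B_{\rm b}U$. The conditions on $\mathcal V_s$ below are the two Hautus tests.

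\begin{coro}\label{cor:PDE}
Suppose that $\inf_{\C_{\bar\nu}}|\det(I-QD)|>0$. Suppose that, for each $s\in\C_{\bar\nu}$, the space $\mathcal V_s$ has dimension $m$ and contains no nonzero pair with $U=0$ and $C_{\rm b}w_{\rm out}=0$. Suppose finally that $\widehat G_0=C_{\rm b}D(I-QD)^{-1}B_{\rm b}$ satisfies Assumption~\ref{as:graph}. Then, for every $\nu\in(0,\bar\nu)$, there is a smooth periodic $K:\R\to\cK$ such that the law $U(t)=K(t)y(t)$ gives, for every $r$,
\[
\|w(t,\cdot)\|_{L^r}\le Ce^{-\nu(t-t_0)}\|w(t_0,\cdot)\|_{L^r},\qquad t\ge t_0 .
\]
The estimate persists under small loop delays, with the history of $y$ added to the initial data. With one station, the bound of Theorem~\ref{thm:gain}(a) holds, $\alpha$ being the supremum of the real parts of the open-loop eigenvalues.
\end{coro}
\begin{proof}
We may take $t_0=0$, the estimates being uniform in $t_0$. Cut $(0,1)$ into short cells. On each cell, integration along the characteristics gives $w=w^0+Vw$. Here $w^0$ is the pure transport of the initial data and of the incoming traces, and $V$ integrates $\Sigma w$. For the norm $\sup_z\|e^{\nu't}w(\cdot,z)\|_{L^r(0,\infty)}$, with $0\le\nu'\le\bar\nu$, the norm of $V$ is at most a constant times the length of the cell. We choose the cells so short that it is at most $1/2$.

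The Neumann series then expresses the outgoing traces of a cell as the convolution of its incoming traces with a measure, plus a term bounded in the weighted $L^r$ norm by the initial data. By the same estimate in total variation, this measure is finite with the weight $e^{\bar\nu t}$.

For $k\ge1$, the $k$-th term of the measure is a finite sum of images of integrable densities, in the scattering points $(z_1,\dots,z_k)$, under the travel time. If the first scattering turns component $j$ into component $i$, the derivative of the travel time with respect to $z_1$ is $1/\Lambda_j(z_1)-1/\Lambda_i(z_1)$. This is nonzero wherever $\Sigma_{ij}(z_1)\ne0$. So these terms are absolutely continuous, and the atomic part is pure transport.

Let $x$ list the incoming traces of all cells. The boundary conditions and continuity at the cuts give a system of the form~\eqref{eq:forced}. It has no feedthrough, and $q,p,c$ have finitely many atoms and are finite with the weight $e^{\bar\nu t}$. Eliminating the interior traces shows that $\det\Delta_0=\det(I-QD)$ and that $G_0$ is as stated.

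For $s\in\C_{\bar\nu}$, the same contraction shows that any incoming values determine a unique solution of $sw+\Lambda w'=\Sigma w$ on each cell. Thus $\mathcal V_s$ is identified with $\ker[\widehat q(s),-\widehat p(s)]$, and Assumptions~\ref{as:stab} and~\ref{as:det} hold. Also, the zeros of $\det\widehat q$ in $\C_{\bar\nu}$ are open-loop eigenvalues.

Sections~\ref{sec:red}--\ref{sec:find} now give a gain for which $\|e^{\nu t}x\|_{L^r}$ is bounded by the initial data. The Neumann series bounds $\sup_z\|e^{\nu t}w(\cdot,z)\|_{L^r}$ in the same way. Finally, $w=w^0+Vw$ and Minkowski's inequality bound $e^{\nu t}\|w(t,\cdot)\|_{L^r}$.
\end{proof}

The system of Bastin and Coron is, for $a>0$ and $z\in(0,L)$,
\begin{equation}\label{eq:BC}
\begin{cases}
\partial_tw_1+\partial_zw_1+aw_2=0,\qquad \partial_tw_2-\partial_zw_2+aw_1=0,\\
w_2(t,L)=w_1(t,L),\qquad w_1(t,0)=k(t)\,w_2(t,0).
\end{cases}
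\end{equation}
A constant $k$ can make it exponentially stable in $L^2$ if and only if $L<\pi/a$~\cite{BC,HWZ}. This limit disappears for periodic gains.

\begin{coro}
For all $a,L,\nu>0$ and $\kappa>e^{2aL}$, there is a smooth periodic function $k$, with $|k|\le\kappa$, for which~\eqref{eq:BC} is exponentially stable with rate $\nu$ in every $L^r$, robustly to small loop delays.
\end{coro}
\begin{proof}
Take $U=w_1(\cdot,0)$ and $y=w_2(\cdot,0)$, and rescale $z$. The matrix $QD$ is nilpotent, and $G_0=S_{2L}$. An element of $\mathcal V_s$ is determined by the free value $w_1(L)=w_2(L)$, so $\dim\mathcal V_s=1$. If $U=y=0$, then $w(0)=0$ and hence $w=0$. So Corollary~\ref{cor:PDE} applies for every $\bar\nu$. For $U=0$, the energy identity gives $\frac{d}{dt}\|w\|_{L^2}^2\le2a\|w\|_{L^2}^2$, whence $\alpha\le a$.
\end{proof}

\section{Conclusion}
For IDEs without feedthrough whose stations are strongly connected by pointwise delays, we have characterized delay-robust stabilizability by memoryless time-varying output feedback. No integral kernel, observer or communication link is needed, because the principal part of the plant can store and carry the information. Useful estimates of the period, the overshoot and the delay margin remain to be found. The case $G_0=0$ is not settled here.

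\appendix
\section{About convolution plants}
\subsection{Some reminders on the Callier--Desoer algebra}
The following facts are proved in~\cite{CD}; see also~\cite[Section~7.1]{CZ}.

\begin{prop}\label{prop:CD}
Let $a,b\in\cA_-$ be scalar, with $|\widehat b(s)|$ bounded below for $\Re s\ge0$ and $|s|$ large. Then $\widehat b$ has finitely many zeros in $\{\Re s\ge0\}$. The quotient $\widehat a/\widehat b$ is the sum of the transform of an element of $\cA_-$ and of a strictly proper rational function with poles among these zeros. If $\widehat a$ vanishes at none of them, then $a*a'+b*b'=\delta_0$ for some $a',b'\in\cA$.
\end{prop}

For a plant~\eqref{eq:plant}, let $V_{\sA}$ be the scalar convolution with transform $1-\det(sI-\sA)/(s+1)^d$. Its kernel is integrable, and the kernel of $(I-V_{\sA})G$ belongs to $\cA_-$.

\subsection{Atom-free loops and fast oscillations}
\begin{lemma}\label{lem:smooth}
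Let $F\in\cB$ stabilize an atom-free plant $G$, and let $H=H(G,F)$.
\begin{enumerate}
\item[(a)] $\|S_\eps H-H\|\to0$ as $\eps\to0^+$.
\item[(b)] Let $b$ be smooth and periodic, let $\Phi$ be continuous and $1$-periodic with mean zero, and let $\sigma\in\R$ and $\gamma\ge0$. Then $\|H\,b\,\Phi(\omega(\cdot-\sigma))S_\gamma H\|\to0$ as $\omega\to\infty$.
\item[(c)] Let $E_\omega=\bigcup_{\sigma\in\cT}\{t:\omega(t-\sigma)\in[0,\delta]+\Z\}$, with $\#\cT=P$ and $0<\delta<1$. Then $\limsup_{\omega\to\infty}\|\one_{E_\omega}H\one_{E_\omega}\|\le P\delta\|H\|$.
\end{enumerate}
\end{lemma}
\begin{proof}
The operator $Y=(I-V_{\sA})G$ has an integrable kernel. From $H=G(I+FH)=(I+HF)G$ we get
\[
H=V_{\sA}H+Y(I+FH)=HV_{\sA}+(I+HF)Y .
\]
Let $\cJ$ be the convolution with a smooth kernel $\phi\ge0$ of integral $1$, supported in $[0,1]$. The two identities show that $\cJ H\cJ\to H$ in $\cB$ as the support of $\phi$ shrinks to $\{0\}$. As $\|\cJ\|\le1$, it suffices to prove the statements with $H$ replaced by $\cJ H\cJ$ on their left-hand sides, for a fixed $\phi$.

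Statement (a) follows from $\|S_\eps\phi-\phi\|_{L^1}\to0$. For (b), the integral kernel of $\cJ b\,\Phi(\omega(\cdot-\sigma))\cJ$ is supported in a band of width $2$. An integration by parts shows that it is uniformly $O(1/\omega)$, and Schur's test concludes.

For (c), an integration by parts gives $\int_{E_\omega}\phi(\pm(t-u))\,du\le P\delta+O(1/\omega)=:e_\omega$, uniformly in $t$. By Schur's test, the norms of $\one_{E_\omega}\cJ$ and $\cJ\one_{E_\omega}$ on $L^r$ are at most $e_\omega^{1/r}$ and $e_\omega^{1-1/r}$. Their product is at most $e_\omega$, for every $r$.
\end{proof}

\subsection{Removing resonances}
\begin{lemma}\label{lem:nonres}
Let $G$ be a plant and $\lambda>0$. For every small constant matrix $K\in\R^{m\times\ell}$, the operator $H(G,K)$ is a plant with atomic part $G_0(I-KG_0)^{-1}$. As $K\to0$, its poles approach the set of poles of $G$. There are arbitrarily small $K$ for which it is $\lambda$-nonresonant.
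\end{lemma}
\begin{proof}
With $Y=(I-V_{\sA})G$, we have $H(G,K)=Y(I-V_{\sA}-KY)^{-1}$. The first claim follows from Proposition~\ref{prop:CD}. The poles are among the zeros of
\[
\Xi(s,K):=\det\begin{bmatrix}sI-\sA&-\sB\\-K\sC&I-K\widehat g_{\rm s}(s)\end{bmatrix}=\det(sI-\sA)\det\big(I-K\widehat G(s)\big).
\]
Let $\mu>0$ satisfy $e^{2\mu t}g_{\rm s}\in\cA$, and let $K$ vary in a small complex ball. By Rouch\'e's theorem, $\Xi(\cdot,K)$ has exactly $d$ zeros $s_1(K),\dots,s_d(K)$ in $\C_\mu$, and they tend to the eigenvalues of $\sA$ as $K\to0$. We may assume $d\ge1$.

For $\vartheta\in(2\pi/\lambda)\Z\setminus\{0\}$, the function $\Psi_\vartheta(K)=\prod_{j,k}(s_j(K)-s_k(K)-i\vartheta)$ is symmetric in the zeros, hence holomorphic. Only finitely many of these functions can vanish in the ball. A nonzero holomorphic function cannot vanish at all real points near $0$. So it suffices to show that no $\Psi_\vartheta$ is identically zero.

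Suppose that $\Psi_\vartheta\equiv0$. On some connected open set the zeros are holomorphic functions of $K$, and $s_j\equiv s_k+i\vartheta$ for some $j,k$. The function $s_k$ is not constant. Otherwise the polynomial $\Xi(s_k,\cdot)$ would vanish identically, and by a Schur complement $s_kI-\sA-\sB K'\sC$ would be singular for all small $K'$, hence for all $K'$. But a minimal triple has no fixed mode: the maximal rank of this matrix over $K'$ is
\[
\min\big\{\rank[s_kI-\sA,\sB],\ \rank\col(s_kI-\sA,\sC)\big\}=d .
\]

Consequently, for all $s$ in some open set, the polynomials $K\mapsto\det(I-K\widehat G(s))$ and $K\mapsto\det(I-K\widehat G(s+i\vartheta))$ vanish on a common piece of hypersurface, namely $\{s_k=s\}$. For $X\ne0$, the polynomial $\det(I-KX)$ is irreducible, because an affine change of variables turns it into the generic determinant of size $\rank X$. Our two polynomials are therefore proportional. They are equal, since both have constant term $1$. Comparing linear terms gives $\widehat G(s)=\widehat G(s+i\vartheta)$. So $\widehat G$ is periodic on $\C_\mu$, which is impossible since it has a finite, nonzero number of poles there.
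\end{proof}

\end{document}
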